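# Failure of Randomly Initialized Gradient Descent for One-Hidden-Layer Neural Networks up to Exponential Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovery guarantees for one-hidden-layer sigmoid networks start gradient descent from the output of a tensor method. We prove that this step cannot be replaced by Gaussian initialization, even with exponential over-parameterization and unlimited data. We construct a teacher with unit-norm, nearly orthogonal neurons whose weight matrix has smallest singular value close to one. For Gaussian inputs in $\mathbb R^d$ and every teacher near this one, gradient descent on the cross entropy converges, with probability $1-e^{-\Omega(d)}$, to a bad local minimum at which all neurons equal the logistic regression estimator. This holds for every student width from a constant up to $e^{\Omega(d)}$ and every initialization scale in a prescribed range. The limit is nearly orthogonal to each teacher neuron, and no iterate removes more than an arbitrarily small fraction of the excess risk of a coin flip. The same collapse occurs for the squared loss when the output weights and biases are also trained.

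## I. Introduction

In the model recovery problem, labels are produced by an unknown teacher network and the learner must find its weights. For one hidden layer and Gaussian inputs, the general guarantees have two stages. A tensor method brings the weights close to the teacher, and gradient descent finishes by local strong convexity. Zhong et al. [2] carried this out for regression. Fu, Chi and Liang [1] did so for classification with sigmoid neurons and the cross-entropy loss, for teachers with linearly independent neurons.

Networks are not trained this way in practice, so the basic question is whether the first stage is needed. For phase retrieval it is not [4]. For networks, two remedies are commonly expected to replace it.

- *Random restarts.* Bad local minima may exist, but a random start might avoid them with reasonable probability.
- *Over-parameterization.* Experiments and landscape results indicate that a few extra neurons destroy bad minima [5], [6]. Mean-field theory gives global convergence at infinite width under suitable assumptions [7]–[9].

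We show that both remedies fail in the model of [1], unless they are used on a scale exponential in the input dimension.

### A. Problem Formulation

Let $\phi(t)=1/(1+e^{-t})$. We observe $n$ independent samples with $x\sim\mathcal N(0,I_d)$, $y\in\{-1,1\}$ and
$$\mathbb P(y=1\mid x)=H(W^\star,x):=\frac1K\sum_{k=1}^K\phi(w_k^{\star\top}x).$$
Write $T^\star(x)=\mathbb E[y\mid x]=2H(W^\star,x)-1$. We consider two students of width $M$.

- *Cross-entropy model (CE).* This is the fully-connected model of [1], with the width left free:
$$T(x)=2H(W,x)-1=\frac1M\sum_{j=1}^M\tanh(w_j^\top x/2),\qquad \ell(T,y)=-\log\frac{1+yT}{2}.$$
- *Squared-loss model (SQ).* Here the output weights and biases are also trained:
$$T(x)=\frac1M\sum_{j=1}^M\alpha_j\tanh(w_j^\top x+\beta_j),\qquad \ell(T,y)=\tfrac12(T-y)^2 .$$

The first student can represent the teacher exactly when $K$ divides $M$, and the second can whenever $M\ge K$.

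Let $\Theta$ collect the trained parameters, and let $f_n(\Theta)$ be the empirical risk. We allow $n=\infty$, which means the population risk. The excess risk is
$$\mathcal E(T)=\mathbb E\,\ell(T(x),y)-\mathbb E\,\ell(T^\star(x),y).$$
Thus $\mathcal E(0)$ is the excess risk of predicting a fair coin flip.

### B. Our Contributions

- *Collapse to logistic regression.* On an open set of teachers, randomly initialized gradient descent in the CE model converges to a network that computes a single sigmoid. Neither $e^{cd}$ neurons nor $e^{cd}$ restarts prevent this.
- *Failure on easy instances.* The set contains a teacher with nearly orthogonal unit neurons and smallest singular value near one, which tensor methods recover in polynomial time. Gradient descent finds none of its neurons and gains almost nothing in risk.
- *Training all layers.* The same conclusions hold in the SQ model. The failure is therefore not caused by fixed output weights, missing biases, or the choice of cross entropy.

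To our knowledge, these are the first results in which gradient descent from a standard random start provably converges to a bad solution for a tensor-learnable teacher network with Gaussian inputs, at all widths up to exponential.

### C. Related Work

Convergence from a random start is known for non-overlapping convolutional networks [10], [11], for a single ReLU teacher neuron [12], and for orthogonal teachers with high information exponent [13]. The infinite-width theorems [7]–[9] use initializations that cover the parameter space, or injected noise, and do not give polynomial bounds on the width. They do not conflict with our results.

On the negative side, Safran and Shamir [5] certified spurious minima for orthonormal ReLU teachers and observed experimentally that gradient descent finds them. Sandbrink et al. [14] study how teacher geometry affects success. Jin et al. [15] proved that random initialization fails for Gaussian mixtures with the exact number of components.

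The closest results on wide networks are those of Holzmüller and Steinwart [16] and Boursier and Flammarion [17], where ReLU networks end up performing linear regression. Their mechanism requires specially placed inputs, on which the neurons act linearly. Mei et al. [8] exhibit a failure for a specially chosen non-monotone activation. We use Gaussian inputs and the standard sigmoid.

Statistical query bounds [18], [19] concern teachers that defeat low-order tensor methods as well. The bounds of [20] concern training with $O(d)$ samples. Ours concern easy teachers and unlimited training time.

We use several known ideas.

- The matrix that governs whether a duplicated neuron splits is due to Fukumizu and Amari [21]; see also [22].
- Dimension-free reductions of wide-network dynamics appear in [8], [20].
- Matching moments on separated time scales appears in [23], [24].
- Cancelling moments with a regular polygon is used in [19].

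The new part is a teacher for which the collapsed network is both stable and attracting from every initialization scale in a given range.

### D. Paper Organization and Notations

Section II states the main theorems, Section III constructs the teacher, and Section IV concludes. The proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_{L^2}$ for the norm under the Gaussian measure. The variables $z$ and $\xi$ are independent standard Gaussians, and $\mathrm{He}_p$ is the monic Hermite polynomial of degree $p$. The constants $c,C>0$ may change from line to line. They never depend on $d$, $K$, $M$ or $n$.

## II. Gradient Descent and Its Failure

Each neuron enters the output with weight $1/M$, so we measure the step size in units of $M$.

> **Algorithm 1: Randomly initialized gradient descent**
>
> **Input:** the samples, a width $M$, a scale $s$ and a step size $\eta$.
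>
> **Initialization:** draw $w_j\sim\mathcal N(0,s^2I_d/d)$ independently. In the SQ model, set $\beta_j=0$ and choose $\alpha_j\in\{-1,1\}$ independently of the weights.
>
> **Iteration:** $\Theta_{t+1}=\Theta_t-\eta M\nabla f_n(\Theta_t)$.

Let $T_t$ denote the function computed at iteration $t$.

### A. Collapse under cross entropy

**Theorem 1.** Fix $\varepsilon\in(0,1/2)$ and $B>0$. There are constants $c,C$, depending only on $\varepsilon$ and $B$, with the following property. For all $d>K\ge C$ there is $W^\circ\in\mathbb R^{d\times K}$ with
$$\|w_k^\circ\|=1,\qquad |\langle w_k^\circ,w_l^\circ\rangle|\le\varepsilon\quad(k\ne l),\qquad \sigma_{\min}(W^\circ)\ge1-\varepsilon. \tag{1}$$
Let $W^\star$ be any teacher with $\max_k\|w_k^\star-w_k^\circ\|\le c$, and suppose that
$$C\le M\le e^{cd},\qquad 0\le s\le B,\qquad 0<\eta\le c,\qquad n/\log n\ge CM^5d. \tag{2}$$
Then, with probability at least $1-Ce^{-cd}$, Algorithm 1 in the CE model satisfies the following.

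- **(a)** All neurons converge linearly to the logistic regression estimator $\hat w$. The limit is a strict local minimizer of $f_n$.
- **(b)** We have $0<\|\hat w\|\le\varepsilon$ and $|\cos\angle(\hat w,w_k^\star)|\le\varepsilon$ for every $k$.
- **(c)** We have $\mathcal E(T_t)\ge(1-\varepsilon)\,\mathcal E(0)\ge c$ for every $t\ge0$.

The range (2) includes the exact width $M=K$ studied in [1]. By a union bound, $e^{cd/2}$ restarts, with any admissible widths and scales, all fail with high probability. By (c), early stopping does not help.

The teacher itself is easy to learn. The third Hermite moment of the labels of $W^\circ$ is a nonzero multiple of $\sum_k(w_k^\circ)^{\otimes3}$. Under (1), this tensor can be estimated and decomposed in polynomial time [3].

### B. Collapse when all layers are trained

**Theorem 2.** Theorem 1 also holds in the SQ model, for another matrix $W^\circ$ satisfying (1), with (a) replaced by the following.

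- **(a′)** The iterates converge linearly. Up to the initial signs of the $\alpha_j$, all pairs $(w_j,\beta_j)$ have the same limit $(\hat w,\hat\beta)$. In particular, the limiting network computes a multiple of one neuron.

The proof also covers small teachers and arbitrary small initializations.

**Corollary 1.** The following two changes can be made in Theorems 1 and 2, separately or together.

1. The initial $w_j$ may be any vectors of norm at most $c$. In that case every width $M\ge1$ is allowed.
2. One may take $K=7$ in Theorem 1 and $K=11$ in Theorem 2. In that case (1) is weakened to full column rank with column norms at most one, and (b) is omitted.

Two limitations should be noted. The constants come from a Gronwall estimate over a long time interval, and they are far from practical. Also, the largest singular value of $W^\circ$ grows like $\varepsilon\sqrt K$, so the theorems say nothing about exactly orthonormal teachers.

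## III. Construction of the Teacher

From now on $\sigma=\tanh$. In the CE model we halve the student's weights, so that its neurons are $\sigma(w_j^\top x)$. This only rescales $s$ and $\eta$.

Fix a unit vector $e$ and put $z=e^\top x$. The teacher will be close in $L^2$ to an odd profile
$$h(z)=\sigma(mz)+\psi(z),$$
where $m$ is a small constant. Almost all of the signal lies in $\psi$. We make $\psi$ nearly orthogonal to low-degree polynomials, so a neuron with overlap $O(m)$ with $e$ barely detects it. The student therefore approaches the single neuron $\sigma(mz)$. We then tune the small remaining correlations so that any splitting of this neuron increases the loss.

### A. Preliminaries

Let $u(t,\tau)=\mathbb E\,\sigma(t+\sqrt{2\tau}\,\xi)$, which solves $\partial_\tau u=\partial_t^2u$. The Fourier transform of $\operatorname{sech}^2$ gives
$$\partial_t^{2j+1}u(0,\tau)=(-1)^j\mu_j(\tau),\qquad \mu_j(\tau)=\int_{\mathbb R}\omega^{2j}\,\frac{\omega\,e^{-\tau\omega^2}}{2\sinh(\pi\omega/2)}\,d\omega>0. \tag{3}$$
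We have $\mu_j'=-\mu_{j+1}$, $\mu_0(0)=1$ and $\mu_1(0)=2$.

**Definition 1 (Key quantities).** Let $\Gamma_1=\mu_1/\mu_0^3$ and $\Gamma_2=\mu_0\mu_2/\mu_1^2$.

These quantities describe the shape of a smoothed sigmoid. The first is unchanged by rescaling the input. The second is also unchanged by rescaling the output.

**Lemma 1.** For every $\tau\ge0$, $\Gamma_1'(\tau)<0$ and $\Gamma_2'(\tau)<0$.

This monotonicity will drive the random part of the initial weights to zero.

### B. The teacher and its properties

Call a function *admissible* if it is smooth and odd, and all its derivatives grow at most polynomially. We use $N$ admissible test functions $\Phi_i$ and targets $\kappa_i$.

| Model | $N$ | $\Phi_1(t),\dots,\Phi_N(t)$ | $\kappa_1,\dots,\kappa_N$ |
|---|---|---|---|
| CE | 3 | $t,\ \sigma,\ t^2\sigma$ | $0,\ 1,\ 1$ |
| SQ | 5 | $\sigma,\ t\sigma',\ \sigma'',\ t^2\sigma'',\ t^9$ | $0,\ 0,\ -1,\ -1,\ 0$ |

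**Lemma 2.** Let $\varphi(t,z)$ be either $\mathbb E_\xi\,\sigma\big((tz+\sqrt{1-t^2}\,\xi)/2\big)$ or $\sigma(tz)$. There is $\nu>0$, depending only on $\varepsilon$, such that the following holds for all sufficiently small $m>0$. There are $t_1,\dots,t_{2N+1}\in[-\varepsilon/2,\varepsilon/2]$ for which
$$h(z)=\frac1{2N+1}\sum_i\varphi(t_i,z),\qquad \psi(z)=h(z)-\sigma(mz)$$
satisfy $\|h\|_{L^2}\ge\nu$ and
$$\mathbb E[\psi(z)\Phi_i(mz)]=\gamma\kappa_i\quad(i\le N),\qquad\text{where }\gamma=m^{2N+1/2}. \tag{4}$$
Moreover, every admissible $\Phi$ satisfies
$$|\mathbb E[\psi(z)\Phi(mz)]|\le C_\Phi\gamma, \tag{5}$$
where $C_\Phi$ depends only on growth bounds for the first $2N+1$ derivatives of $\Phi$.

For Theorems 1 and 2, use the first choice of $\varphi$. Take orthonormal vectors $v_1,\dots,v_K$ orthogonal to $e$. Divide the indices $k$ into $2N+1$ groups whose sizes differ by at most one, and let $i(k)$ be the group of $k$. Define
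$$w_k^\circ=t_{i(k)}\,e+\sqrt{1-t_{i(k)}^2}\;v_k .$$
The Gram matrix is a diagonal matrix with entries at least $1-\varepsilon^2/4$, plus the rank-one matrix $(t_{i(k)}t_{i(l)})_{k,l}$. This gives (1).

Conditionally on $z$, these neurons are independent and bounded by one. Hence every teacher whose columns are within $c$ of those of $W^\circ$ satisfies
$$\|T^\star-h(e^\top\cdot)\|_{L^2}\le K^{-1/2}+(2N+1)/K+c. \tag{6}$$

## IV. Conclusions

For fully-connected sigmoid networks, Gaussian initialization cannot replace the tensor method. This remains true with exponentially many neurons or restarts, and for the squared loss with all layers trained. The obstruction is a stable collapse of the network onto one neuron.

Three cases remain open: teachers with condition number close to one, large step sizes, and initializations that give the neurons substantially different norms or output magnitudes.

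## Appendix A: Gradient and Hessian

We treat the two models together. Write $\theta_j=(\alpha_j,w_j)$ and $\|\Theta\|_\infty=\max_j\|\theta_j\|$.

In the CE model, $\alpha_j=1$ is frozen, and this coordinate is deleted from all gradients. In the SQ model, we append a coordinate equal to $1$ to $x$ and absorb $\beta_j$ into $w_j$. The map $\theta_j\mapsto-\theta_j$ preserves the network and commutes with gradient descent. We may therefore assume that all $\alpha_j$ start at $1$.

Let $\ell'=\partial_T\ell$, and define
$$V_\Theta(w)=\mathbb E[\ell'(T_\Theta(x),y)\,\sigma(w^\top x)],\qquad g_j(\Theta)=\big(V_\Theta(w_j),\ \alpha_j\nabla V_\Theta(w_j)\big).$$
Here $\ell'$ equals $(T-y)/(1-T^2)$ or $T-y$. It is affine in $y$, so these quantities depend only on the regression function.

Quantities without a hat use the ideal regression function $h(e^\top x)$. Quantities with a hat are averages over the actual samples. Algorithm 1 is $\Theta_{t+1}=\Theta_t-\eta\hat g(\Theta_t)$. We measure the Jacobian $Dg$ in the operator norm induced by $\|\cdot\|_\infty$.

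**Lemma 3.** Fix $R$, and restrict to $\|\Theta\|_\infty\le R$ and $\|w\|\le R$.

1. The maps $g$, $Dg$ and $\nabla^2V_\Theta(w)$ are bounded and Lipschitz in $(\Theta,w)$, with constants depending only on $R$.
2. Suppose that $\|T^\star-h\|_{L^2}\le\zeta\le1$ and $n/\log n\ge C(R,\zeta)M^5d$. With probability at least $1-2e^{-d}$, the three maps differ from their hatted versions by at most $C(R)\zeta$. This holds uniformly over $\Theta$ and over all $w$ on a segment between two neurons of $\Theta$.

*Proof.* In the CE model, convexity gives
$$(1-T_\Theta^2)^{-1}\le \frac1M\sum_j\cosh^2(w_j^\top x).$$
Each moment of the right side is bounded in terms of $R$. In the SQ model, the derivatives of $\ell$ are bounded.

Derivatives of $T_\Theta$ in directions of unit $\|\cdot\|_\infty$-norm are averages of bounded multiples of products of linear forms in $x$. Their moments are therefore bounded as well. Hölder's inequality proves part 1. It also shows that replacing $h$ by $T^\star$ changes each map by at most $C\zeta$.

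It remains to bound the sampling error. In the CE model, for $i\ge1$,
$$|\partial_T^i\ell|=(i-1)!\,(1+yT)^{-i},\qquad |\sigma^{(i)}(t)|\le C_i(1+y\sigma(t)).$$
If $w$ lies between two neurons, monotonicity of $\sigma$ gives $1+y\sigma(w^\top x)\le M(1+yT_\Theta)$. In the three maps and their derivatives, each factor $(1+yT)^{-1}$ is paired with such a derivative of $\sigma$.

Thus, after testing against unit directions, the contribution of one sample has sub-exponential norm at most $CM^2$. It is also $CM^3(1+\|x\|)^3$-Lipschitz in the parameters and the directions. Both bounds are immediate in the SQ model.

With probability at least $1-e^{-d}$, all samples satisfy $\|x\|^2\le Cn$. Take a net of mesh $n^{-C}$ over the parameters and directions. It has $\exp(CMd\log n)$ points. At each point, Bernstein's inequality bounds the probability of a deviation $\zeta$ by $2\exp(-cn\zeta^2/M^4)$. A union bound completes the proof. ∎

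## Appendix B: Proof of Theorems 1 and 2

The proof has three steps.

1. A flow in two or three variables, describing an infinitely wide student, converges to the neuron $\sigma(mz)$ (Lemma 4).
2. Algorithm 1 follows this flow for any fixed time (Lemma 5).
3. Near that neuron, the iterates are trapped and collapse (Lemma 6).

Let $\bar T(z)=\alpha\,u(az,b^2/2)$, and let $F(\alpha,a,b)$ be the risk of $\bar T$ under the regression function $h$. The *reduced flow* is the gradient flow of $F$ started at $(1,0,b_0)$, where $0\le b_0\le B$. In the CE model, $\alpha$ stays frozen.

**Lemma 4.** For sufficiently small $m$, the reduced flow satisfies $|a|\le Cm$ and $|\alpha|+|b|\le C$, with $C$ depending only on $B$. It converges to $(1,m,0)$, uniformly in $b_0$.

The proof is in Appendix C. Fix $R$ to exceed the resulting bound on $\|(\alpha,a,b)\|$ by at least one. In the next two lemmas we assume the conclusion of Lemma 3(2).

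**Lemma 5.** Suppose there are unit vectors $n_j\in\mathbb R^d$, orthogonal to $e$, such that the initial weights satisfy $\|w_j-b_0n_j\|\le\zeta$. Suppose also that
$$b_0=0\qquad\text{or}\qquad \frac1{M^2}\sum_{i,j}|\langle n_i,n_j\rangle|\le\zeta^2. \tag{7}$$
Along the reduced flow, let $\bar\Theta$ have neurons $(\alpha,\ ae+bn_j)$ and zero biases. Then, for every fixed $S$ and all sufficiently small $\zeta,\eta$,
$$\|\Theta_t-\bar\Theta(t\eta)\|_\infty\le C(S)(\zeta+\eta)\qquad\text{for }t\eta\le S.$$

*Proof.* If $\xi,\xi'$ are standard Gaussians with correlation $r$, the Hermite expansion gives $|\mathrm{Cov}(f(\xi),f(\xi'))|\le|r|\operatorname{Var}f(\xi)$. Applying this conditionally on $z$, we obtain $\|T_{\bar\Theta}-\bar T\|_{L^2}\le C\zeta$. If $b_0=0$, then $b$ stays zero and the difference vanishes.

The moment bounds in Lemma 3 also hold for $\bar T$, by Jensen's inequality. So replacing $T_{\bar\Theta}$ by $\bar T$ inside $\ell'$ changes $g_j(\bar\Theta)$ by $O(\zeta)$.

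After this replacement, the conditional mean of $\ell'$ is an odd function of $z$ alone. The components of $g_j$ along $\alpha_j$, $e$ and $n_j$ are then exactly $\partial_\alpha F$, $\partial_aF$ and $\partial_bF$. The bias component vanishes by oddness, and the other components vanish by independence.

Therefore $\dot{\bar\Theta}=-\hat g(\bar\Theta)+O(\zeta)$. The field $\hat g$ is bounded and Lipschitz on $\|\Theta\|_\infty\le R$. While the iterates lie in this set, the error $\Delta_t=\|\Theta_t-\bar\Theta(t\eta)\|_\infty$ obeys
$$\Delta_{t+1}\le(1+C\eta)\Delta_t+C\eta(\zeta+\eta).$$
Iterating proves the bound. For small $\zeta,\eta$, the bound also keeps the iterates in the set. ∎

Let $\theta^\circ=(1,me)$, and let $\Theta^\circ$ consist of $M$ copies of $\theta^\circ$. Let $L(\theta)$ be the ideal risk of the one-neuron network with parameter $\theta$, and let $\hat L(\theta)$ be its empirical risk. Note that $\nabla L(\theta)=g_j(\theta,\dots,\theta)$.

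**Lemma 6.** There are $0<\rho_0<\rho\le m$, depending only on $m$ and $B$, such that the following holds for sufficiently small $\zeta,\eta$.

The function $\hat L$ has a strict local minimizer $\hat\theta=(\hat\alpha,\hat w)$ within $C\zeta$ of $\theta^\circ$. If one iterate is within $\rho_0$ of $\Theta^\circ$, then all later iterates are within $\rho$. They converge linearly to a point with $w_j=\hat w$ for all $j$ and $M^{-1}\sum_j\alpha_j=\hat\alpha$.

*Proof.* Constants in this proof may depend on $m$.

*Curvature.* In the CE model, $\sigma''=-2\sigma\sigma'$ and (4) give
$$\nabla L(\theta^\circ)=-\mathbb E[\psi(z)x]=0,$$
$$\nabla^2V_{\Theta^\circ}(me)=2\,\mathbb E[\psi(z)\sigma(mz)xx^\top]=2\gamma\,(I-ee^\top+m^{-2}ee^\top).$$
Also $\nabla^2L(\theta^\circ)=\mathbb E[\sigma'(mz)xx^\top]\succeq cI$.

In the SQ model, (4) and oddness give $\nabla L(\theta^\circ)=0$ and
$$\nabla^2V_{\Theta^\circ}(me)=-\mathbb E[\psi(z)\sigma''(mz)xx^\top]=\gamma\,(I-ee^\top+m^{-2}ee^\top).$$
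The Hessian $\nabla^2L(\theta^\circ)$ is this positive block plus the Gram matrix of the functions $\sigma(mz)$ and $\sigma'(mz)x$. That Gram matrix has one $2\times2$ block, coming from the linearly independent functions $\sigma(mz)$ and $z\sigma'(mz)$. The rest of it is $\mathbb E[\sigma'(mz)^2]\,I$. So again $\nabla^2L(\theta^\circ)\succeq cI$.

By Lemma 3, there is $\lambda>0$ such that, for all small $\rho$ and $\zeta$,
$$\lambda I\preceq\nabla^2\hat L(\theta)\preceq CI,\qquad \lambda I\preceq\nabla^2\hat V_\Theta(w)\preceq CI. \tag{8}$$
This holds when $\|\theta-\theta^\circ\|\le\rho$, $\|\Theta-\Theta^\circ\|_\infty\le\rho$, and $w$ lies between two neurons. Since $\|\nabla\hat L(\theta^\circ)\|\le C\zeta$, the minimizer $\hat\theta$ exists as claimed.

*Contraction.* Let $\theta_{\rm av}=(\alpha_{\rm av},w_{\rm av})$ be the average neuron, and put
$$D_1=\|\theta_{\rm av}-\hat\theta\|,\qquad D_2=\max_{i,j}\|w_i-w_j\|.$$
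Replace every $w_j$ by $w_{\rm av}$, keeping the $\alpha_j$. This changes $\hat g$ by $O(D_2)$, and the new network computes the single neuron $\theta_{\rm av}$. Hence
$$\frac1M\sum_j\hat g_j=\nabla\hat L(\theta_{\rm av})+O(D_2),\qquad \|\hat g\|_\infty\le C(D_1+D_2). \tag{9}$$
In one step, $w_i-w_j$ changes by
$$-\eta\alpha_i\big(\nabla\hat V_\Theta(w_i)-\nabla\hat V_\Theta(w_j)\big)-\eta(\alpha_i-\alpha_j)\nabla\hat V_\Theta(w_j).$$
We have $\alpha_i\in[1/2,2]$ and $|\alpha_i-\alpha_j|\le2\rho$. By (8) and (9), the next iterate satisfies
$$D_1^+\le(1-\eta\lambda)D_1+C_0\eta D_2,\qquad D_2^+\le(1-\eta\lambda/2)D_2+C_0\eta\rho(D_1+D_2),$$
where $C_0\ge\lambda$ does not depend on $\rho$.

Put $c_0=\lambda/(8C_0)$ and take $\rho\le c_0^2$. Then $D_2+c_0D_1$ contracts by the factor $1-\eta\lambda/4$ at each step.

By (9), the total distance travelled by any neuron is at most $C(\rho_0+\zeta)$. For small $\rho_0$ and $\zeta$, induction shows that the iterates never leave the ball of radius $\rho$. Their increments decay geometrically, and $D_1,D_2\to0$. ∎

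*Proof of Theorems 1 and 2.* Choose the constants in the following order.

1. Given $\varepsilon$ and $B$, take $\nu$ from Lemma 2 and then take $m$ small.
2. Take $\rho_0,\rho$ from Lemma 6.
3. Take $S$ so that the reduced flow is within $\rho_0/2$ of its limit from time $S-1$ onward.
4. Take $\zeta$ and the upper bound on $\eta$ small.
5. Take $c$ small and $C$ large.

By (6) and (2), Lemma 3(2) applies.

Write the initial weights as $w_j=b_0\xi_j/\sqrt d$ with $\xi_j\sim\mathcal N(0,I_d)$. Let $n_j$ be the normalized projection of $\xi_j$ onto $e^\perp$. By Gaussian concentration, with probability at least $1-CM^2e^{-c(\zeta)d}$,
$$\|w_j-b_0n_j\|\le\zeta\quad\text{for all }j,\qquad |\langle n_i,n_j\rangle|\le\zeta^2/2\quad\text{for all }i\ne j.$$
Since $M\ge2/\zeta^2$, condition (7) holds. Since $M\le e^{cd}$, the failure probability is at most $Ce^{-cd}$.

Lemmas 4 and 5 bring the iterates within $\rho_0$ of $\Theta^\circ$. Lemma 6 then gives the convergence in (a) and (a′).

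In the CE model, $\hat L$ is the convex logistic regression loss, so $\hat w$ is its unique minimizer. At the limit, the second derivative of $f_n$ in a direction $(\delta_j)_{j\le M}$ with mean $\delta_{\rm av}$ is
$$\delta_{\rm av}^\top\nabla^2\hat L\,\delta_{\rm av}+\frac1M\sum_j(\delta_j-\delta_{\rm av})^\top\nabla^2\hat V\,(\delta_j-\delta_{\rm av}).$$
By (8), this is positive for every nonzero direction, which completes (a).

Part (b) follows from $\hat w=me+O(\zeta)$ and $|\langle e,w_k^\circ\rangle|\le\varepsilon/2$.

For (c), Lemmas 4–6 give $\|T_t\|_{L^2}\le Cm$ for all $t$, with $C$ depending only on $B$. Both losses are convex in $T$, with $\ell'(0,y)=-y$. Hence
$$\mathcal E(T_t)\ge\mathcal E(0)-\mathbb E[T^\star T_t]\ge\mathcal E(0)-Cm.$$
Also $\mathcal E(0)\ge\frac12\|T^\star\|_{L^2}^2\ge\nu^2/8$, using Pinsker's inequality in the CE model. Taking $m\le c\,\varepsilon\nu^2$ proves (c). ∎

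*Proof of Corollary 1.* For part 1, apply Lemma 5 with $b_0=0$, which places no condition on $M$.

For part 2, use $\varphi(t,z)=\sigma(tz)$ in Lemma 2. The teacher with the $2N+1$ columns $2t_ie$ has $T^\star=h$. An arbitrarily small perturbation gives it full column rank. The proofs of (a), (a′) and (c) use the teacher only through the bound $\|T^\star-h\|_{L^2}\le\zeta$. ∎

## Appendix C: Proof of Auxiliary Lemmas

### A. Proof of Lemma 1

Put $r_j=\mu_{j+1}/\mu_j$. Then
$$(\log\Gamma_1)'=3r_0-r_1,\qquad(\log\Gamma_2)'=2r_1-r_0-r_2 .$$
Let $\omega$ have density proportional to the weight in (3), and let $X=\omega^2$. Thus $\mathbb EX^j=\mu_j/\mu_0$. Integration by parts and the partial fraction expansion of $\coth$ give, for every polynomial $p$,
$$\mathbb E[\chi(X)p(X)]=\mathbb E[p(X)+2Xp'(X)],\qquad \chi(x)=2\tau x+\sum_{i\ge1}\frac{2x}{x+4i^2}. \tag{10}$$
The function $\chi$ is strictly concave and $\chi(0)=0$.

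First take $p(x)=x-r_1$. Then $\mathbb E[Xp(X)]=0$. Since $\chi(x)/x$ is strictly decreasing, the left side of (10) is negative. The right side is $3r_0-r_1$.

Next take the polynomial $p(x)=x^2-p_1x+p_0$ that is orthogonal to $1$ and $x$ under the law of $X$. It has two positive roots, and
$$p_1=\frac{\mathrm{Cov}(X^2,X)}{\operatorname{Var}X}=\frac{r_1(r_2-r_0)}{r_1-r_0}.$$
Subtract from $\chi$ its linear interpolant at these roots. By concavity, the difference has the sign opposite to $p$. So the left side of (10) is again negative.

The right side is $2r_0(2r_1-p_1)$. Hence $p_1>2r_1$, which is equivalent to $r_0+r_2>2r_1$. ∎

### B. Proof of Lemma 2

*The Taylor matrix.* We first check that the coefficients of $t,t^3,\dots,t^{2N-1}$ in $\Phi_1,\dots,\Phi_N$ form an invertible matrix. Recall that
$$\sigma(t)=t-\tfrac13t^3+\tfrac2{15}t^5-\tfrac{17}{315}t^7+\tfrac{62}{2835}t^9-\cdots .$$
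In the CE model the determinant is $\frac19-\frac2{15}\ne0$.

In the SQ model it suffices to consider the first four functions and the orders $p=1,3,5,7$. Divide each column by the corresponding coefficient of $\sigma$. The rows of $\sigma$, $t\sigma'$ and $t^2\sigma''$ become $1$, $p$ and $p(p-1)$. The row of $\sigma''$ becomes $(-2,-8,-17,-496/17)$. Its third difference is $-3/17$, so it is not a quadratic in $p$. The matrix is therefore invertible.

Consequently the span of the $\Phi_i$ has a basis $\tilde\Phi_p(t)=t^p+O(t^{2N+1})$, indexed by odd $p\le2N-1$.

*A profile with vanishing moments.* Write $h_{\mathbf t}$ for the profile with parameters $\mathbf t=(t_i)$. For the first choice of $\varphi$ and odd $p$,
$$\mathbb E[\varphi(t,z)\mathrm{He}_p(z)]=\pm2^{-p}\mu_{(p-1)/2}(1/8)\,t^p .$$
So the odd Hermite moments of $h_{\mathbf t}$ are nonzero multiples of the power sums of $\mathbf t$.

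Take $t_i^0=\frac\varepsilon4\cos\frac{2\pi i}{2N+1}$. Its odd power sums vanish up to order $2N-1$, while the power sum of order $2N+1$ does not. The numbers $(t_i^0)^2$ take $N+1$ distinct values. By the Vandermonde determinant, the Jacobian of the first $N$ odd power sums has rank $N$.

Thus $h_{\mathbf t^0}\ne0$, and the map
$$\mathcal M_0(\mathbf t)=\big(\mathbb E[h_{\mathbf t}(z)z^p]\big)_{p=1,3,\dots,2N-1}$$
vanishes at $\mathbf t^0$ with surjective derivative.

For $\varphi(t,z)=\sigma(tz)$, the Hermite moments are $\pm t^p\mu_{(p-1)/2}(t^2/2)$. Substitute $\mathbf t=r\mathbf t'$ and divide the $p$th moment by $r^p$. As $r\to0$, these functions converge in $C^1$ to nonzero multiples of the power sums of $\mathbf t'$. For a small fixed $r$, the inverse function theorem again gives a point $\mathbf t^0$ with the same properties and $|t_i^0|\le\varepsilon/4$.

*Prescribing the correlations.* As $m\to0$, the map
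$$\mathcal M_m(\mathbf t)=\big(m^{-p}\,\mathbb E[h_{\mathbf t}(z)\tilde\Phi_p(mz)]\big)_p$$
converges to $\mathcal M_0$ in $C^1$ near $\mathbf t^0$. Condition (4) prescribes its $p$th coordinate to be
$$m^{-p}\big(\mathbb E[\sigma(mz)\tilde\Phi_p(mz)]+O(\gamma)\big)=O(m).$$
By the inverse function theorem, (4) has solutions tending to $\mathbf t^0$. We may take $\nu=\frac12\|h_{\mathbf t^0}\|_{L^2}$.

For (5), subtract from $\Phi$ the combination of the $\Phi_i$ with the same Taylor polynomial of degree $2N$. This combination contributes $O(\gamma)$ by (4). Since $|\psi|\le2$, the remainder contributes $O(m^{2N+1})=O(\gamma)$. ∎

### C. Proof of Lemma 4

Put $\tau=b^2/2$, $\tau_0=b_0^2/2$ and $\tau_1=B^2/2+1$. Constants here depend only on $B$. Estimates for functions of $z$ hold in every fixed Gaussian $L^p$ norm. Derivatives of absolute values are upper right derivatives.

#### The CE case

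Consider the box $0\le\tau\le\tau_1$, $0\le a\le2m/\mu_0(\tau_1)$. Use the coordinates $(A,\tau)$, where $A=a\mu_0(\tau)=O(m)$. Define
$$\Lambda(t,\tau)=\operatorname{artanh}u(t/\mu_0(\tau),\tau).$$
Since $|\sigma^{(i)}|\le C_i(1\pm\sigma)$, all derivatives of $\log(1\pm u)$ are bounded. So $\Lambda$ and its $\tau$-derivatives are admissible, uniformly in $\tau$. We have $\Lambda(t,0)=t$. By (3), with a remainder of polynomial growth,
$$\Lambda(t,\tau)=t+q(\tau)t^3+O(\tau t^5),\qquad q=(2-\Gamma_1)/6 .$$
By Lemma 1, $q'\ge c$ and $c\tau\le q\le C\tau$. A direct calculation gives $\partial_\tau\Lambda(t,0)=2t-2\sigma(t)$.

*Derivatives of the risk.* Abbreviate $\Lambda=\Lambda(Az,\tau)$. Up to a constant,
$$F=\mathbb E[\log\cosh\Lambda-\sigma(mz)\Lambda]-\Psi,\qquad \Psi=\mathbb E[\psi\Lambda].$$
By (5), the derivatives of $\Psi$ in $(A/m,\tau)$ up to order two are $O(\gamma)$, where $\gamma=m^{13/2}$. By (4), $\Psi(A,0)=0$ and $\partial_\tau\Psi(m,0)=-2\gamma$. With $\delta=A-m$, it follows that
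$$\partial_A\Psi=O(\gamma\tau/m),\qquad -\partial_\tau\Psi=2\gamma+O(\gamma\tau+\gamma|\delta|/m).$$

The residual $\Delta=\sigma(\Lambda)-\sigma(mz)$ satisfies
$$\Delta=\delta z+m^3qz^3+O(m^2|\delta|+m^5\tau).$$
Also $\partial_A\Lambda=z+O(m^2)$ and $\partial_\tau\Lambda=A^3q'z^3+O(m^5)$. Hence $G:=\partial_AF=\mathbb E[\Delta\,\partial_A\Lambda]-\partial_A\Psi$ obeys
$$G=\delta+3m^3q+O(m^2|\delta|+m^5\tau). \tag{11}$$
This gives $\delta=-3m^3q+O(|G|+m^5\tau)$, and so $\Delta=m^3q\,\mathrm{He}_3(z)+O(|G|+m^5\tau)$. Therefore
$$\partial_\tau F=2\gamma+6m^6qq'+O(m^3|G|+\gamma\tau)\ \ge\ 2\gamma-Cm^3|G|. \tag{12}$$
The last step uses $qq'\ge c\tau$ and $\gamma=o(m^6)$. Differentiating $F$ twice gives $\partial_A^2F=1+O(m^2)$ and $\partial_A\partial_\tau F=O(m^3)$.

*Dynamics.* The reduced flow reads
$$\dot a=-\mu_0G,\qquad \dot\tau=-2\tau(\partial_\tau F-a\mu_1G).$$
By (12), $\dot\tau\le-4\gamma\tau+Cm|G|$. In particular, $|\dot\tau|\le-\dot\tau+Cm|G|$. Since $\dot A=-\mu_0^2G+O(m|\dot\tau|)$,
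$$\tfrac{d}{dt}|G|\le-c|G|+Cm|\dot\tau| .$$
Thus $Z=\tau+\sqrt m\,|G|$ satisfies, for small $m$,
$$\dot Z\le(1-Cm^{3/2})\dot\tau-c\sqrt m\,|G|\le-\gamma Z.$$

Initially $Z\le\tau_0+Cm^{3/2}$, so $\tau$ never reaches $\tau_1$. By (11), $\dot a$ points inward on both sides of the box. The flow therefore stays in the box, and $Z\le Ce^{-\gamma t}$. Finally, (11) gives $a\to m$, uniformly in $b_0$.

#### The SQ case

Let $\tilde\tau=\tau+a^2/2$. Gaussian integration by parts and (3) give
$$\mathbb E[\bar T\,\mathrm{He}_{2j+1}]=(-1)^j\alpha a^{2j+1}\mu_j(\tilde\tau).$$
Put $A=\alpha a\mu_0(\tilde\tau)$ and $P=\Gamma_1(\tilde\tau)/\alpha^2$. The Hermite moments of orders $1$, $3$ and $5$ are then
$$A,\qquad -A^3P,\qquad U:=A^5P^2\Gamma_2(\tilde\tau).$$

We work in the box
$$|A|\le3m,\qquad \Gamma_1(\tau_1)/2\le P\le5,\qquad 0\le\tau\le\tau_1.$$
The map $(a/m,\alpha,\tau)\mapsto(A/m,P,\tau)$ is a smooth $O(m^2)$ perturbation of the explicit diffeomorphism obtained by replacing $\tilde\tau$ with $\tau$. So it is a valid change of coordinates, with bounded derivatives in both directions.

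Mark values at $(\alpha,a,\tau)=(1,m,0)$ by a circle. Then $A^\circ=m+O(m^3)$ and $P^\circ=2+O(m^2)$. Put $\delta_1=A-A^\circ$ and $\delta_2=P-P^\circ$.

*Derivatives of the risk.* Let $\Pi$ project onto Hermite degrees above five. Up to a constant,
$$F=\tfrac12\delta_1^2+\tfrac1{12}\big(A^3P-(A^\circ)^3P^\circ\big)^2+Q,$$
$$Q=\tfrac1{240}(U-U^\circ)^2+\tfrac12\big\|\Pi(\bar T-\sigma(m\,\cdot))\big\|_{L^2}^2-\mathbb E[\psi\bar T].$$
In the variables $(A/m,P,\tau)$, the three terms of $Q$ have $C^2$ norms $O(m^{10})$, $O(m^{14})$ and $O(\gamma)$, where $\gamma=m^{21/2}$. The second bound follows from Taylor's theorem and the third from (5).

By (4), the gradient of $Q$ at the circled point is $(0,0,\gamma)$. On the line $(A^\circ,P^\circ,\tau)$, Lemma 1 gives $\partial_\tau U\le-cm^5$. Hence $(U-U^\circ)\,\partial_\tau U\ge cm^{10}\tau$ on that line.

Let $G_1,G_2,G_3$ be the derivatives of $F$ in $A,P,\tau$. The preceding facts first give
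$$G_1=\delta_1+O(m^4|\delta_1|+m^5|\delta_2|+m^9\tau). \tag{13}$$
Using (13) to eliminate $\delta_1$, they then give
$$G_2=\tfrac16(A^\circ)^6\delta_2+O\big(m^5|G_1|+m^{10}|\delta_2|+m^{10}\tau\big), \tag{14}$$
$$G_3\ge\gamma+cm^{10}\tau-C\big(m^9|G_1|+m^{10}|\delta_2|\big),\qquad |G_3|\le Cm^{10}. \tag{15}$$
Also $\partial_A^2F=1+O(m^4)$, $\partial_A\partial_PF=O(m^5)$ and $\partial_A\partial_\tau F=O(m^9)$.

*Dynamics.* Let subscripts on $A$ and $P$ denote derivatives in the variables $(a,\alpha,\tau)$. The reduced flow is
$$\dot a=-A_aG_1-P_aG_2,\qquad \dot\alpha=-A_\alpha G_1-P_\alpha G_2,\qquad \dot\tau=-2\tau(A_\tau G_1+P_\tau G_2+G_3).$$
Let $\varpi=-\Gamma_1'/\Gamma_1$, which lies in $[c,C]$ by Lemma 1. We have
$$c\le A_a\le C,\qquad A_\alpha,A_\tau,P_a=O(m),\qquad P_\alpha=-2P/\alpha,\qquad P_\tau=-P\varpi(\tau)+O(m^2).$$
Consequently
$$\dot A=-(A_a^2+O(m^2))G_1+O(m|G_2|+m\tau|G_3|),$$
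$$\dot P=-(P_a^2+P_\alpha^2+2\tau P_\tau^2)G_2+O(m|G_1|+\tau|G_3|).$$
With (14), (15) and the bounds on the second derivatives, this yields
$$\tfrac d{dt}|G_1|\le-c|G_1|+C\big(m^7|\delta_2|+m^{11}\tau\big), \tag{16}$$
$$\tfrac d{dt}|\delta_2|\le-cm^6|\delta_2|+C\big(m|G_1|+m^{10}\tau\big). \tag{17}$$
Thus $Y=|\delta_2|+\sqrt m\,|G_1|$ satisfies
$$\dot Y\le-cm^6Y+Cm^{10}\tau. \tag{18}$$

Initially $A=0$ and $P=\Gamma_1(\tau_0)\le2$. By (13) and (16), $|G_1|\le1.1m$ and hence $|A|<3m$. By (18), $|\delta_2|\le2-\Gamma_1(\tau_0)+O(m)$, so
$$\Gamma_1(\tau_0)-O(m)\le P\le4+O(m). \tag{19}$$
The flow can therefore leave the box only through $\tau=\tau_1$.

*Decay of $\tau$.* If $\tau_0=0$, then $\tau$ stays zero. Otherwise define
$$J=\int_1^\tau\frac{dr}{r\,\varpi(r)}-\frac{\alpha^2}2 .$$
In $\dot J=\dot\tau/(\tau\varpi)-\alpha\dot\alpha$, the leading terms in $G_2$ are $2PG_2$ and $-2PG_2$, and they cancel. Hence
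$$\dot J=-\frac{2G_3}{\varpi}+O(m|G_1|+m^2|G_2|)\le-c(\gamma+m^{10}\tau)+C\big(m|G_1|+m^8|\delta_2|\big).$$
Add $m$ times (17) and $\sqrt m$ times (16). For small $m$, each positive term is absorbed by a negative one, and we obtain
$$\frac d{dt}\Big(J+m|\delta_2|+\sqrt m\,|G_1|\Big)\le-c\gamma .$$
Therefore
$$J(t)\le J(0)+Cm-c\gamma t. \tag{20}$$

Suppose that $\tau$ reached $\tau_1\ge\tau_0+1$. Then (19) and Lemma 1 would give $\alpha^2=\Gamma_1(\tilde\tau)/P\le1$. This would imply $J\ge J(0)+c$, contradicting (20) for small $m$. So the flow stays in the box.

Since $J(0)\le C$, $\alpha\le C$ and $\varpi\ge c$, inequality (20) gives $\tau\le Ce^{-c\gamma t}$. Then (18) gives $Y\to0$, and (13) gives $\delta_1\to0$, uniformly in $b_0$. Hence $(\alpha,a,b)\to(1,m,0)$. ∎
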